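\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{G\"odel Optimization as Discrete Local Search:\\ A Proof by Absolute Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neurosymbolic learning often optimizes a continuous relaxation of a logical formula, which raises the question of what a gradient step does to the underlying Boolean assignment. For G\"odel semantics, Daniele and van Krieken answered that it performs local search: the gradient follows one path through the formula, and along that path it is a product of two Boolean truth values. Their proof uses two structural inductions, each with a case analysis on the connectives. We replace both by one identity. The absolute value is constant along the path, and differentiating this fact gives the theorem, because the derivative of the absolute value is the Boolean truth value. The argument covers all formulas, all subformulas and every way of choosing a branch at a tie. We also derive the consequences for satisfiability and weighted model counting, and make precise the sense in which a variable eventually flips.
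\end{abstract}

\section{Introduction}

A logical constraint can be optimized by gradient methods once its connectives are replaced by real functions. In general, the resulting steps have no evident meaning in classical logic. Daniele and van Krieken~\cite{DvK} showed that they do have one under G\"odel semantics. Each step modifies a single variable. If the formula is satisfied, that variable keeps its truth value. Otherwise it moves toward the opposite truth value and, for a formula in Conjunctive Normal Form (CNF), it belongs to a violated clause. Gradient ascent therefore behaves as a local search for SAT.

The main theorem behind this description states that the gradient of a formula $\varphi$ flows along a unique path, and that every subformula $\pi$ on this path satisfies
\[
\frac{\partial\varphi}{\partial\pi}=\B(\varphi)\,\B(\pi),
\]
where $\B$ denotes Boolean truth values in $\{-1,1\}$. The treatment in~\cite{DvK} begins with a lemma on the possible values of the derivative. A structural induction then establishes uniqueness of the path, and a second one carries the displayed formula through the connectives. Each induction has a base case, a negation case and a conjunction/disjunction case.

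Our contribution is a direct proof. Negation, minimum and maximum share one property: each returns a number with the same absolute value as the argument it selects. The values of $\varphi$ and $\pi$ therefore satisfy $|\varphi|=|\pi|$, and \emph{the theorem is the derivative of this identity}. No sign has to be tracked through the formula, and the connectives need no separate treatment.

Section~\ref{sec:grad} contains this proof and its consequences for local search. Sections~\ref{sec:hom} and~\ref{sec:trick} give the homomorphism and the probabilistic theorem of~\cite{DvK}, so all three theorems of that paper are proved here. We assume only elementary calculus and probability.

\section{Background and notation}

We work in the setting of~\cite{DvK}. Formulas are built from propositions $p_1,\dots,p_n$ with $\neg$, $\land$ and $\lor$. A vector $\bmu\in\R^n$ determines the \emph{G\"odel interpretation}
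\begin{align*}
\G(p_i)&=\mu_i, & \G(\varphi\land\psi)&=\min(\G(\varphi),\G(\psi)),\\
\G(\neg\varphi)&=-\G(\varphi), & \G(\varphi\lor\psi)&=\max(\G(\varphi),\G(\psi)).
\end{align*}
We write $\G(\varphi;\bmu)$ when the vector matters. Applied to $\bgamma\in\{-1,1\}^n$, with $1$ standing for true, the same rules give the classical truth value $\B(\varphi;\bgamma)$.

As in~\cite{DvK}, zero is excluded as a truth value. If no $\mu_i$ is zero, then no formula has value zero, since $\R\setminus\{0\}$ is closed under the three operations. On this set the sign function is
\[
s(x)=\frac{x}{|x|}=\frac{d}{dx}|x|.
\]
The \emph{implicit interpretation} of $\varphi$ is $\B(\varphi)=s(\G(\varphi))$.

The \emph{computational graph} of $\varphi$ has root $\varphi$, a leaf for each proposition and a gate for each occurrence of a connective. A gate has one outgoing edge for each argument position. Repeated subformulas may also share a node; we only need the graph to be finite and acyclic.

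\section{Related Work}

The closest work is~\cite{DvK}, to which the proposition and the three theorems below are due. Sparsity of the gradient goes back to van Krieken, Acar and van Harmelen~\cite{vKAvH}, who showed by induction that functions with at most one nonzero partial derivative are closed under composition. Later work on rule learning~\cite{BD} and temporal constraints~\cite{ABD} builds on these results. We know of no earlier proof of the sign formula other than the one in~\cite{DvK}.

The same three operations define the robust semantics of temporal logic, where the sign of a nonzero value determines satisfaction~\cite{FP}. In that literature the value of a formula is traced to a critical predicate and time, which are then used to find a descent direction~\cite{AF,YF}. The observation that a formula inherits its magnitude from one atom is thus not ours. What we add is that differentiating it yields the Boolean formula for the gradient.

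Viewing backpropagation as differentiation of a program whose branches are frozen is also standard; Bolte and Pauwels~\cite{BP} give a general theory, which we do not need. Differentiating an invariance is the idea behind Euler's identity for homogeneous functions, familiar from the study of neural networks~\cite{LL}, and our argument is of that kind. Finally, the commutation of monotone maps with $\min$ and $\max$, used next, is the fact behind the zero-one principle for sorting networks~\cite{Knuth}.

\section{From G\"odel to Boolean interpretations}
\label{sec:hom}

We first check that the implicit interpretation is the classical truth value under the assignment $s(\bmu)$, with $s$ applied coordinatewise. This lets us call $\varphi$ \emph{satisfied} when $\B(\varphi)=1$.

\begin{proposition}[{\cite[Proposition 1]{DvK}}]
\label{prop:hom}
For every formula $\varphi$ and every $\bmu\in(\R\setminus\{0\})^n$,
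\[
s(\G(\varphi;\bmu))=\B(\varphi;s(\bmu)).
\]
\end{proposition}

\begin{proof}
Being odd and nondecreasing, $s$ commutes with negation, $\min$ and $\max$, and hence with their compositions.
\end{proof}

\section{Gradient ascent on G\"odel logic}
\label{sec:grad}

Fix a formula $\varphi$ and a vector $\bmu\in(\R\setminus\{0\})^n$. We recall how derivatives are defined, compute them, and then read off the effect of a gradient step.

\begin{definition}[Active path]
Every gate \emph{selects} one outgoing edge. A negation selects its only edge, whose local derivative is $-1$. A $\min$ or $\max$ selects an edge to an argument attaining its value, with ties broken arbitrarily; its local derivative is $1$ on that edge and $0$ on the others. A path from the root to a leaf is \emph{active} if the product of its local derivatives is nonzero, that is, if all its edges are selected.
\end{definition}

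These are the conventions of~\cite{DvK}. The derivative $\partial\varphi/\partial\pi$ at a node $\pi$ is the number that backpropagation obtains from the local derivatives by the chain rule.

\begin{definition}[Frozen graph]
The \emph{frozen graph} is obtained by replacing each $\min$ and $\max$ with a gate that copies its selected argument.
\end{definition}

Freezing changes neither the values at $\bmu$ nor the local derivatives. Every frozen gate is a linear map $x\mapsto\pm x$, so $\partial\varphi/\partial\pi$ is an ordinary derivative in the frozen graph, even when there are ties.

\begin{theorem}[{\cite[Proposition 2 and Theorem 1]{DvK}}]
\label{th:main}
There is exactly one active path. Every node $\pi$ on it satisfies
\[
\frac{\partial\varphi}{\partial\pi}=\B(\varphi)\,\B(\pi),
\]
and the derivative at every other node is zero.
\end{theorem}

\begin{proof}
Each gate selects one edge, so following the selected edges from the root gives the only active path. The output of the frozen graph depends on no node outside it.

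For $\pi$ on the path, let $f(t)$ be the output of the frozen graph when $\pi$ is given the value $t$. Frozen gates are linear and preserve absolute values, so $f$ is linear and
\begin{equation}
\label{eq:abs}
|f(t)|=|t|\qquad\text{for all }t\in\R.
\end{equation}
Differentiating at $t=\G(\pi)\neq0$, where $f(t)=\G(\varphi)$, gives
\[
\B(\varphi)\,\frac{\partial\varphi}{\partial\pi}=\B(\pi).
\]
Multiply both sides by $\B(\varphi)\in\{-1,1\}$.
\end{proof}

We call the leaf of the active path the \emph{active proposition}. Gradient ascent with learning rate $\lambda>0$ replaces $\bmu$ by $\bmu'=\bmu+\lambda\nabla_{\bmu}\G(\varphi;\bmu)$. A single formula describes this step in both the satisfied and the unsatisfied case, which are Corollaries 1.1 and 1.2 of~\cite{DvK}.

\begin{corollary}
\label{cor:step}
A step changes only the active proposition $p_i$, whose new value is
\begin{equation}
\label{eq:step}
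\mu_i'=\B(p_i)\,\bigl(|\mu_i|+\lambda\,\B(\varphi)\bigr).
\end{equation}
If $\varphi$ is satisfied, the implicit interpretation stays the same. Otherwise $\mu_i$ moves by $\lambda$ in the direction of zero: it changes sign if $|\mu_i|<\lambda$, and keeps its sign while losing $\lambda$ in magnitude if $|\mu_i|>\lambda$.
\end{corollary}

\begin{proof}
Substitute Theorem~\ref{th:main} and $\mu_i=\B(p_i)|\mu_i|$ in the update rule to obtain~\eqref{eq:step}. The claims about signs follow from it. By Proposition~\ref{prop:hom}, the signs of the coordinates determine the implicit interpretation.
\end{proof}

In the remaining case, where $\varphi$ is unsatisfied and $|\mu_i|=\lambda$, the step lands on the excluded value zero. This never happens along a run if no initial coordinate is an integer multiple of $\lambda$.

\begin{corollary}
\label{cor:flip}
Suppose that $\varphi$ is unsatisfied at $\bmu$ and that no iterate has a zero coordinate. If $p_i$ is active in $\lceil|\mu_i|/\lambda\rceil$ steps while $\varphi$ is still unsatisfied, then it flips in one of them. Moreover, some proposition flips within the first $\lceil\|\bmu\|_1/\lambda\rceil$ steps.
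\end{corollary}

\begin{proof}
While $\varphi$ is unsatisfied, a step without a flip subtracts $\lambda$ from the magnitude of the active coordinate, and hence from the $\ell_1$ norm. Both quantities must stay positive. By Proposition~\ref{prop:hom}, $\varphi$ remains unsatisfied at least until the first flip.
\end{proof}

It remains to locate the active proposition in a CNF formula.

\begin{theorem}[{\cite[Theorem 2]{DvK}}]
\label{th:cnf}
If a conjunction of clauses $\varphi=c_1\land\dots\land c_m$ is unsatisfied, then its active path goes through an unsatisfied clause.
\end{theorem}

\begin{proof}
The path reaches a clause $c_k$ through conjunctions only. Each copies the value of its selected argument, so $\G(c_k)=\G(\varphi)<0$.
\end{proof}

This completes the correspondence with local search. On a CNF formula, the assignment $s(\bmu)$ repeatedly flips one variable of a violated clause, and it stops changing exactly when it satisfies the formula.

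\begin{remark}
Corollary 1.2 of~\cite{DvK} says that the active variable eventually flips, and its proof establishes the one-step alternative of our Corollary~\ref{cor:step}. The variable does have to be selected often enough, as in our Corollary~\ref{cor:flip}. To see this, add a unit clause to the cycling example of~\cite{DvK}, obtaining $\varphi=(A\lor B)\land\neg B\land C$. With $\lambda=1$, the values of $(A,B,C)$ evolve as
\[
\left(-\tfrac32,\tfrac12,-\tfrac54\right)\longrightarrow
\left(-\tfrac32,\tfrac12,-\tfrac14\right)\rightleftarrows
\left(-\tfrac32,-\tfrac12,-\tfrac14\right).
\]
The unique clauses of least value at these three points are $C$, $\neg B$ and $A\lor B$, respectively. Thus $C$ is active in the first step but never flips.
\end{remark}

\section{The G\"odel Trick and probabilistic inference}
\label{sec:trick}

To escape such cycles, the G\"odel Trick of~\cite{DvK} evaluates the formula at $\bmu+\beps$. The coordinates of $\beps$ are independent and have a continuous distribution function $F$; independence is implicit in the product formula used there. Put $\theta(x)=1-F(-x)$. The probability of satisfaction is then a weighted model count.

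\begin{theorem}[{\cite[Theorem 3]{DvK}}]
\label{th:wmc}
Let $q_1,\dots,q_n$ be probabilities, and let $\bmu\in\R^n$ satisfy $\theta(\mu_i)=q_i$ for all $i$. For every formula $\varphi$,
\[
\Pr\bigl[\G(\varphi;\bmu+\beps)>0\bigr]
=\sum_{\substack{\bgamma\in\{-1,1\}^n\\ \B(\varphi;\bgamma)=1}}
\ \prod_{i:\,\gamma_i=1}q_i\prod_{i:\,\gamma_i=-1}(1-q_i).
\]
\end{theorem}

\begin{proof}
Since $F$ is continuous, $\bmu+\beps$ almost surely has no zero coordinate. The signs of its coordinates are independent, and the $i$th equals $1$ with probability $1-F(-\mu_i)=q_i$. The right-hand side is therefore the probability that $s(\bmu+\beps)$ satisfies $\varphi$. By Proposition~\ref{prop:hom}, so is the left-hand side.
\end{proof}

\section{Conclusions}

Boolean truth values appear in the G\"odel gradient because they are the derivatives of a quantity that the connectives preserve. Identity~\eqref{eq:abs} expresses this directly. Together with the selection of one edge per gate, it replaces Lemma 1 of~\cite{DvK} and both structural inductions that follow it.

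The proof of Theorem~\ref{th:main} uses only that a frozen gate returns one of its arguments up to sign. It therefore applies unchanged to conjunctions and disjunctions of any arity, and to the connective ``at least $k$ arguments are true'', interpreted as the $k$th largest value.

\subsection{Limitations}

The new argument is the proof of Theorem~\ref{th:main}. Our proofs of Proposition~\ref{prop:hom}, Corollary~\ref{cor:step} and Theorems~\ref{th:cnf} and~\ref{th:wmc} condense the reasoning of~\cite{DvK}, and we claim no new idea for them. We keep the two conventions of that paper: truth values are nonzero, and a tie selects a single branch. Sparsity needs the second, since splitting a tie evenly in $p_1\land p_2$ gives the gradient $(\tfrac12,\tfrac12)$.

\end{document}
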